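\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Helly Numbers for the Optimal Minimum Frame Angle Under Invertible Linear Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An invertible linear operator can enlarge the minimum angle of a frame, or equivalently lower its coherence. When no operator achieves a desired angle, how many frame vectors are needed to witness the failure? We study this question for frames of arbitrary size in $\R^m$, measuring an angle $\theta$ by $\tan(\theta/2)$. Subfamilies of $m(m+1)$ vectors determine the optimal angle exactly, and this number cannot be reduced. Subfamilies of $2m$ vectors determine it within a factor $4m$, while subfamilies of $2m-1$ vectors do not determine it within any factor. Our main result is that, near any fixed acute angle, accuracy $1+\varepsilon$ requires $(4+O(\varepsilon))m/\varepsilon^2$ vectors in high dimensions. This many always suffice, and the constant $4$ is optimal. The upper bound uses a barrier argument with indefinite rank-two updates. The lower bound uses random frames in which every small subfamily can be improved.
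\end{abstract}

\section{Introduction}
Frames provide redundant representations in signal processing and coding. Their coherence, the cosine of the smallest angle between the lines spanned by two frame vectors, controls the standard guarantees for sparse recovery \cite{TW}. Multiplying a frame on the left by an invertible matrix gives an equivalent frame. This preserves the solutions of the associated linear system, but it can change the coherence considerably.

Numerical methods for finding a good multiplier were developed in \cite{Elad,DS,Li}. Sasmal, Theeda, Jampana and Sastry \cite{STJS} asked when a strict improvement exists. They gave a sufficient condition through the nullspace of a matrix built from the frame vectors and the pairs that attain the minimum angle. Their condition suggests that an obstruction to improvement may reside in a small part of the frame. This leads to our question: \emph{if every $n$ vectors of a frame can be made incoherent, each subfamily by its own operator, can one operator make the whole frame incoherent?}

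We know of no earlier work on this question. It is analogous to the quantitative Helly problem for volumes \cite{BKP,Nas}, where Brazitikos \cite{Bra} used the spectral sparsification method of Batson, Spielman and Srivastava \cite{BSS}. The closest available tool is the dual-set form of that method, due to Boutsidis, Drineas and Magdon-Ismail \cite{BDM}. Combined with Lemma~\ref{cert} below, it shows that about $8m/\varepsilon^2$ vectors give accuracy $1+\varepsilon$. It gives no bound for $2m$ vectors. In graph sparsification there is a similar factor of two between the bound of \cite{BSS} and the Ramanujan bound; see \cite{ST}. For frame angles we remove this factor to leading order and prove that no further gain is possible.

Our contributions are as follows.
\begin{itemize}
\item We bound the required number of vectors from above and below at every fixed accuracy. In high dimensions the bounds are always within a factor of two, and both are $(4+O(\varepsilon))m/\varepsilon^2$ at accuracy $1+\varepsilon$.
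\item We determine both extreme cases exactly: $m(m+1)$ vectors when no loss is allowed, and $2m$ vectors when any bounded loss is allowed.
\end{itemize}

\section{Basics of Frame Theory}
\subsection{Optimal coherence}
Throughout, $m\ge2$, and a frame is a finite spanning family $\Phi=\{\phi_i\}_{i=1}^M$ of nonzero vectors in $\R^m$. Its subfamilies need not span. For any family of nonzero vectors, put
\[
\mu(\Phi)=\max_{i\ne j}\frac{|\phi_i^T\phi_j|}{\|\phi_i\|\,\|\phi_j\|},
\qquad
\mu^*(\Phi)=\inf_{G\text{ invertible}}\mu(G\Phi),
\]
where an empty maximum is $0$. Neither quantity changes when individual vectors are rescaled, so all our examples can be made unit norm.

For $X\succ0$, write $\langle x,y\rangle_X=x^TXy$, and let $\|\cdot\|_X$ and $\mu_X$ be the associated norm and coherence. Taking $X=G^TG$ shows that $\mu^*(\Phi)=\inf_{X\succ0}\mu_X(\Phi)$. We also put
\[
\tau(\mu)=\sqrt{\frac{1-\mu}{1+\mu}},\qquad\text{so that}\qquad \tau(\cos\theta)=\tan\frac\theta2 .
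\]

For $0<\mu_0\le\mu_1<1$, the \emph{Helly number} $h_m(\mu_0,\mu_1)$ is the least $n$ such that every frame $\Phi$ for $\R^m$ satisfies
\[
\mu^*(\Phi')\le\mu_0\ \text{ for all subfamilies $\Phi'$ of at most $n$ vectors}
\quad\Longrightarrow\quad \mu^*(\Phi)\le\mu_1 .
\]
The loss in angle is measured by
\begin{equation}\label{t}
t=\tau(\mu_0)/\tau(\mu_1)\ge1 .
\end{equation}

\subsection{Certificates}
A \emph{pair} of $\Phi$ is $(x,y)=(a\phi_i,b\phi_j)$ with $i\ne j$ and $(a,b)\ne(0,0)$. A \emph{certificate of level $\mu$} is a finite nonempty list of pairs with
\begin{equation}\label{certificate}
\sum_e(x_e-y_e)(x_e-y_e)^T\preceq\tau(\mu)^2\sum_e(x_e+y_e)(x_e+y_e)^T .
\end{equation}
The following is a standard separation argument.

\begin{lemma}\label{cert}
Let $0<\mu<1$. If $\Phi$ has a certificate of level $\mu$, then $\mu^*(\Phi)\ge\mu$. If $\mu^*(\Phi)>\mu$, then it has such a certificate.
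\end{lemma}
\begin{proof}
Put $\tau=\tau(\mu)$ and $Q(x,y)=\tau^2(x+y)(x+y)^T-(x-y)(x-y)^T$. Then
\[
\Tr(XQ(x,y))=(1+\tau^2)\bigl[2\langle x,y\rangle_X-\mu(\|x\|_X^2+\|y\|_X^2)\bigr].
\]
Given a certificate and $X\succ0$, this expression is nonnegative for some pair. Both vectors of that pair are then nonzero, and their cosine is at least $\mu$.

Suppose there is no certificate. The matrices $Q(x,y)$, taken over pairs with $\|x\|^2+\|y\|^2=1$, then have a compact convex hull disjoint from the positive semidefinite cone. Strict separation gives $X\succeq0$ with $\Tr(XQ)<0$ on this hull. After adding a small multiple of $I$, we may assume $X\succ0$. Taking pairs with $\|x\|_X=\|y\|_X$, with either sign, gives $\mu_X(\Phi)<\mu$.
\end{proof}

\subsection{Gaussian matrices}
Let $W$ be $m\times p$, with $p\ge m$ and independent $N(0,1/m)$ entries. ``With high probability'' means with probability tending to one as $m\to\infty$. We use four known facts. See \cite{Ver} for the first three and \cite{Wac,BS} for the last.
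\begin{itemize}
\item[(G1)] With probability at least $1-2e^{-m\eta^2/2}$, all $m$ singular values of $W$ are within $1+\eta$ of $\sqrt{p/m}$.
\item[(G2)] If $f$ is $\Lambda$-Lipschitz in the Frobenius norm, then $\Pr(f(W)\ge\E f(W)+\eta)\le e^{-m\eta^2/(2\Lambda^2)}$.
\item[(G3)] If $p=O(m)$, then with high probability all entries of $W^TW-I$ are $O(\sqrt{\ln m/m})$. This follows from Bernstein's inequality and a union bound.
\item[(G4)] Let $W'$ be an independent copy of $W$, and let $p/m\to\lambda>1$. The empirical eigenvalue distribution of $(W'W'^T)^{-1}WW^T$ converges weakly, in probability, to a law with positive density on $(r_\lambda^{-2},r_\lambda^2)$, where
\[
r_\lambda=\frac{\lambda+\sqrt{2\lambda-1}}{\lambda-1}.
\]
\end{itemize}
The function $(r^2+1)/(r-1)^2$ decreases on $(1,\infty)$ and takes the value $\lambda$ at $r=r_\lambda$.

\section{Main Results}
We first treat a prescribed loss $t>1$, and then the two extreme cases.

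\begin{theorem}\label{main}
Let $0<\mu_0<\mu_1<1$, let $t$ be given by \eqref{t}, and put $\delta=\min\{1,(t-1)/(4\mu_0)\}$. For every $m\ge2$,
\begin{equation}\label{upper}
h_m(\mu_0,\mu_1)\le2\left\lceil(m-1)\,\frac{t^2+2\delta t+1}{(t-1)^2}\right\rceil .
\end{equation}
Moreover,
\begin{equation}\label{lower}
\liminf_{m\to\infty}\frac{h_m(\mu_0,\mu_1)}{m}\ge2\,\frac{t^2+1}{(t-1)^2}.
\end{equation}
\end{theorem}

For \eqref{upper} we use the lower barrier potential of \cite{BSS}. The method of \cite{BDM} controls the two sides of \eqref{certificate} with separate barriers. We use a single barrier and prescribe an indefinite rank-two change of the \emph{inverse} matrix. The next lemma shows that the resulting change of the matrix itself is still a valid constraint from one pair of frame vectors.

\begin{lemma}\label{step}
Let $t>1$, $0<\tau<1/t$, $\sigma=t\tau$ and $\mu=(1-\sigma^2)/(1+\sigma^2)$. Suppose that $\delta=1$ or $4\mu\delta\ge t-1$. Given $R\succ0$ and vectors $x,y$, not both zero, put $v=x+y$, $u=(x-y)/\tau$, and
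\[
L=\frac{(t^2+\delta t)\,v^TRv+(1+\delta t)\,u^TRu}{t(t-1)},
\qquad
R'=R-\frac1L\,R\Bigl(vv^T-\frac1t\,uu^T\Bigr)R .
\]
Then $R'\succ0$. Furthermore, $N=(R')^{-1}-R^{-1}$ satisfies $\Tr(XN)\le0$ for every $X\succ0$ with $\langle x,y\rangle_X\le\mu\|x\|_X\|y\|_X$.
\end{lemma}
\begin{proof}
Set
\[
a=v^TRv,\quad b=u^TRu,\quad c=u^TRv,\quad
\zeta=\delta t(a+b),\quad\alpha=L-a,\quad\beta=tL+b .
\]
The definition of $L$ gives
\begin{equation}\label{ab}
\alpha=\frac{ta+b+\zeta}{t(t-1)}>0,\qquad\beta=t^2\alpha-\zeta .
\end{equation}
Since $L>a$, we have $R-Rvv^TR/L\succ0$, and hence $R'\succ0$.

Let $F=[v\ \ u]$ and
\[
K=\begin{pmatrix}L&0\\0&-tL\end{pmatrix}-F^TRF
=\begin{pmatrix}\alpha&-c\\-c&-\beta\end{pmatrix}.
\]
Its determinant is $-\alpha\beta-c^2<0$, and the Woodbury identity gives
\[
N=FK^{-1}F^T=\frac{\beta vv^T-\alpha uu^T-c(uv^T+vu^T)}{\alpha\beta+c^2}.
\]
In terms of $x$ and $y$,
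\begin{equation}\label{Nxy}
\tau^2(\alpha\beta+c^2)N=k_0(xy^T+yx^T)-k_+xx^T-k_-yy^T,
\end{equation}
where $k_0=\alpha+\tau^2\beta$ and $k_\pm=\alpha-\tau^2\beta\pm2\tau c$.

We claim that $k_+k_-\ge\mu^2k_0^2$. Factoring a difference of squares and using \eqref{ab},
\[
k_+k_--\mu^2k_0^2
=\frac{4(\sigma^2\alpha-\tau^2\beta)(\alpha-\sigma^2\tau^2\beta)}{(1+\sigma^2)^2}-4\tau^2c^2
=4\tau^2(Z-c^2),
\]
where
\[
Z=\frac{\zeta\,\bigl[(1-\sigma^4)\alpha+\sigma^4\zeta/t^2\bigr]}{(1+\sigma^2)^2}.
\]
If $\delta=1$, then $\alpha\ge\zeta/t^2$ and $\sigma<1$ give $Z\ge\zeta^2/(4t^2)=(a+b)^2/4$. If $4\mu\delta\ge t-1$, then
\[
Z\ge\mu\zeta\alpha\ge\frac{\mu\delta(a+b)^2}{t-1}\ge\frac{(a+b)^2}{4}.
\]
Since $c^2\le ab\le(a+b)^2/4$, the claim holds in both cases.

Also $k_++k_-=2(\alpha-\tau^2\beta)\ge2(1-\sigma^2)\alpha>0$, so $k_+$ and $k_-$ are positive. By the arithmetic--geometric mean inequality, the trace of $X$ against the right side of \eqref{Nxy} is at most
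\[
2k_0\bigl(\langle x,y\rangle_X-\mu\|x\|_X\|y\|_X\bigr)\le0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{upper}]
Put
\[
g=\frac{(t-1)^2}{t^2+2\delta t+1}\in(0,1),\qquad s=\lceil(m-1)/g\rceil .
\]
Suppose $\mu^*(\Phi)>\mu_1$. We must find a subfamily $\Phi'$ of at most $2s$ vectors with $\mu^*(\Phi')>\mu_0$.

Choose $\nu$ with $\mu_1<\nu<\mu^*(\Phi)$, and let $\tau=\tau(\nu)$. Then $t\tau<\tau(\mu_0)<1$. Thus the number $\mu$ in Lemma~\ref{step} exceeds $\mu_0$, and $\delta$ satisfies the hypothesis of that lemma.

Take a certificate $(x_e,y_e)$ of level $\nu$, and put $v_e=x_e+y_e$ and $u_e=(x_e-y_e)/\tau$. By \eqref{certificate}, the span of the $v_e$ contains all the $u_e$, and hence all the $x_e$ and $y_e$. Let $k$ be its dimension, so $1\le k\le m$. We work in this span, in coordinates for which
\begin{equation}\label{iso}
\sum_eu_eu_e^T\preceq\sum_ev_ev_e^T=I_k .
\end{equation}

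Starting from $A_0=kI$, we construct matrices satisfying
\begin{equation}\label{invariant}
A_j=A_{j-1}-gI+N_j,\qquad A_j\succ0,\qquad\Tr A_j^{-1}\le1,
\end{equation}
where each $N_j$ comes from Lemma~\ref{step} applied to one pair of the certificate.

Suppose $A_{j-1}\succ0$ and $\Tr A_{j-1}^{-1}\le1$. Then $A_{j-1}\succeq I$, so $R=(A_{j-1}-gI)^{-1}\succ0$. If $r_1,\dots,r_k$ are the eigenvalues of $R$, then $\sum_i r_i/(1+gr_i)\le1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
(\Tr R)^2\le\Bigl(\sum_i\frac{r_i}{1+gr_i}\Bigr)\Bigl(\sum_ir_i(1+gr_i)\Bigr)\le\Tr R+g\Tr R^2 .
\end{equation}
Let $L_e$ and $R_e'$ be the quantities of Lemma~\ref{step} for the pair $(x_e,y_e)$. By \eqref{iso},
\[
\sum_eL_e\le\frac{t^2+2\delta t+1}{t(t-1)}\Tr R,
\qquad
\sum_eL_e(\Tr R-\Tr R_e')\ge\frac{t-1}{t}\Tr R^2 .
\]
All $L_e$ are positive, so some $e$ satisfies
\[
\Tr R_e'\le\Tr R-g\,\frac{\Tr R^2}{\Tr R}\le1,
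\]
where the last step is \eqref{cs}. Setting $A_j=(R_e')^{-1}$ gives \eqref{invariant}.

After $s$ steps,
\[
N_1+\dots+N_s=A_s-(k-sg)I\succ0 .
\]
Indeed, if $k\ge2$, then $A_s\succ I$ and $k-sg\le1$. If $k=1$, then $A_s\succeq I$ and $k-sg<1$.

Let $\Phi'$ consist of the at most $2s$ frame vectors underlying the chosen pairs. Any inner product on $\R^m$ restricts to an inner product $X$ on our subspace, and $\Tr(XN_j)>0$ for some $j$. By Lemma~\ref{step}, the corresponding pair has $\langle x,y\rangle_X>\mu\|x\|_X\|y\|_X$. Hence $\mu^*(\Phi')\ge\mu>\mu_0$.
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
Fix $\lambda$ with $1<\lambda<(t^2+1)/(t-1)^2$, and let $s=\lfloor\lambda m\rfloor$. It suffices to show that $h_m(\mu_0,\mu_1)>2s$ for all large $m$.

Since $t<r_\lambda$, we can fix $t<r<r'<r_\lambda$. Next fix $\omega>0$ and an integer $J>\max\{4,\lambda\}$ such that
\begin{equation}\label{omega}
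\tau(\mu_0)<r\omega<1,\qquad
\omega':=\omega\,\frac{\sqrt J+2}{\sqrt J-2}<\tau(\mu_1).
\end{equation}
This is possible because $\tau(\mu_0)/r<\min\{1/r,\tau(\mu_1)\}$. Below, $c$ and $C$ denote positive constants that depend only on these fixed parameters.

Let $P=Jm$. Let $U$ and $V$ be independent $m\times P$ matrices with independent $N(0,1/m)$ entries and with columns $u_e$ and $v_e$. Put $W=[U\ \ V]$ and
\[
\Phi=\{v_e+\omega u_e,\ v_e-\omega u_e:\ 1\le e\le P\}.
\]
Call the two vectors with the same index \emph{partners}.

\emph{Step 1: the whole frame.} By (G1), with high probability $\omega^2UU^T\preceq\omega'^2VV^T$. The partners then form a certificate, and Lemma~\ref{cert} gives
\[
\mu^*(\Phi)\ge\frac{1-\omega'^2}{1+\omega'^2}>\mu_1 .
\]

\emph{Step 2: a quadratic form for each set of $s$ indices.} Let $\overline W$ be the Frobenius-nearest matrix to $W$ of operator norm at most $\sqrt{2J}+2$. By (G1), $\overline W=W$ with high probability. The map $W\mapsto\overline W$ is a projection onto a convex set, so it is $1$-Lipschitz. It also commutes with permutations and sign changes of the columns.

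For $S\subset\{1,\dots,P\}$ with $|S|=s$, let $\Sigma_S$ be the $2P\times2P$ diagonal matrix with entry $1$ at $u_e$ and $-r^2$ at $v_e$ for $e\in S$, and zero elsewhere. Define
\[
H_S=\bigl(\overline W\Sigma_S\overline W^T\bigr)_+,
\qquad B_S=\overline W^TH_S\overline W,
\]
where $(\cdot)_+$ is the positive part of a symmetric matrix. Taking the positive part is also a projection onto a convex set. Hence $H_S$ and $B_S$ have operator norm at most $C$, and $W\mapsto B_S$ is $C$-Lipschitz in the Frobenius norm.

Sign symmetry shows that $\E B_S$ is diagonal. By permutation symmetry, its entries at $u_e$ and $v_e$, for $e\in S$, are numbers $p,q\ge0$ that do not depend on $e$ or $S$. Moreover,
\begin{equation}\label{pq}
s(p-r^2q)=\E\Tr(\Sigma_SB_S)=\E\Tr H_S^2 .
\end{equation}
To bound this from below, fix $S$ and let $U_S,V_S$ be the corresponding submatrices. By (G4) and Sylvester's law of inertia, $U_SU_S^T-r'^2V_SV_S^T$ has at least $cm$ positive eigenvalues with high probability. By (G1), also $V_SV_S^T\succeq cI$ with high probability. On these events, $U_SU_S^T-r^2V_SV_S^T$ has at least $cm$ eigenvalues exceeding $c(r'^2-r^2)$. Thus \eqref{pq} shows that $p-r^2q$ is bounded below by a positive constant for large $m$.

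Put $\kappa=(p-r^2q)/(r^2-1)$ and $D_S=\E B_S+\kappa I$. Then $\kappa$ and all diagonal entries of $D_S$ lie in $[c,C]$, and
\begin{equation}\label{ratio}
p+\kappa=r^2(q+\kappa).
\end{equation}

\emph{Step 3: few entries deviate, for all $S$ simultaneously.} Let $\ell=\lceil m^{1/4}\rceil$ and $\eta=m^{-1/16}$. Call an entry of $B_S$ \emph{bad} if it differs from its mean by more than $\eta$. A signed sum of $\ell$ distinct entries is $C\sqrt\ell$-Lipschitz in $W$. Apply (G2) and take a union bound over $S$, the entries and the signs. The probability that some $B_S$ has at least $\ell$ bad entries is at most
\[
2^P(8P^2)^\ell e^{-cm\ell\eta^2}\le\exp\bigl(Cm-cm^{9/8}\bigr)\longrightarrow0 .
\]
We may therefore fix $W$ such that Step 1 and (G3) hold, $\overline W=W$, and every $B_S$ has fewer than $\ell$ bad entries. All $o(1)$ terms below are uniform in $S$ and in the column indices.

\emph{Step 4: correcting the bad entries.} Given $S$, let $W_0$ consist of the at most $2\ell$ columns of $W$ that index a bad entry. Let $\Pi$ be the orthogonal projection onto their span, and let $D_0$ be the corresponding principal submatrix of $D_S$. By (G3),
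\begin{equation}\label{almost}
\|W_0^TW_0-I\|=o(1),\qquad\|W_0^Tw\|=o(1),\qquad\|\Pi w\|=o(1)
\end{equation}
for every other column $w$ of $W$. Define
\[
X=(I-\Pi)(H_S+\kappa I)(I-\Pi)+W_0D_0W_0^T\succ0 .
\]
We claim that $W^TXW=D_S+o(1)$ entrywise. For two columns $w,w'$ outside $W_0$, \eqref{almost} gives
\[
w^TXw'=w^TH_Sw'+\kappa w^Tw'+o(1).
\]
The first term is an entry of $B_S$ that is not bad, and (G3) controls the second. If at least one of the two columns lies in $W_0$, the first summand of $X$ contributes zero. By \eqref{almost}, the second summand contributes the corresponding entry of $D_0$, up to $o(1)$, when both columns lie in $W_0$, and $o(1)$ otherwise. This proves the claim.

In the inner product $X$, two vectors of $\Phi$ that are not partners therefore have cosine $o(1)$. By \eqref{ratio}, partners with index in $S$ have cosine
\[
\frac{1-r^2\omega^2}{1+r^2\omega^2}+o(1),
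\]
and the main term lies in $(0,\mu_0)$ by \eqref{omega}. A subfamily $\Phi'$ of at most $2s$ vectors contains both partners for at most $s$ indices. Choosing $S$ to include these indices gives $\mu^*(\Phi')\le\mu_0$ for large $m$. Together with Step 1, this proves $h_m(\mu_0,\mu_1)>2s$.
\end{proof}

The two bounds have the same leading term when the loss is small.

\begin{corollary}\label{four}
Fix $\mu_0\in(0,1)$ and let $t=1+\varepsilon$. As $\varepsilon\downarrow0$, both $\liminf_m h_m(\mu_0,\mu_1)/m$ and $\limsup_m h_m(\mu_0,\mu_1)/m$ equal
\[
\frac{4+O(\varepsilon/\mu_0)}{\varepsilon^2}
=(4+o(1))\,\frac{(1-\mu_0^2)^2}{(\mu_1-\mu_0)^2}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main} with $\delta\le\varepsilon/(4\mu_0)$. The second form follows from $\ln t=\operatorname{artanh}\mu_1-\operatorname{artanh}\mu_0$.
\end{proof}

At the two ends of the range of $t$, the Helly number can be found exactly.

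\begin{theorem}\label{ends}
Let $m\ge2$ and $0<\mu_0\le\mu_1<1$.
\begin{itemize}
\item[(a)] Always $h_m(\mu_0,\mu_0)\le m(m+1)$. Equality holds if $\mu_0\ge4\sqrt{\ln m/m}$. For each $m$, it also holds for all $\mu_0$ sufficiently close to $1$.
\item[(b)] If $t\ge4m$, then $h_m(\mu_0,\mu_1)\le2m$. If $\mu_0>1/2$, then $h_m(\mu_0,\mu_1)\ge2m$ for every $\mu_1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Put $d=m(m+1)/2$ and let $\mu>\mu_0$. Since the geometric mean is concave, the sets
\[
\bigl\{X\succ0:\ \Tr X=1,\ \ |\langle\phi_i,\phi_j\rangle_X|\le\mu\|\phi_i\|_X\|\phi_j\|_X\bigr\},\qquad i<j,
\]
are convex. They lie in an affine space of dimension $d-1$. If all subfamilies of at most $2d$ vectors have $\mu^*\le\mu_0$, then any $d$ or fewer of these sets intersect. By Helly's theorem they all intersect. Letting $\mu\downarrow\mu_0$ proves the upper bound.

For the lower bound, let $(v_e,u_e)$, $1\le e\le d$, be the first two columns of independent Haar matrices in $SO(m)$. The matrices $Y_e=v_ev_e^T-u_eu_e^T$ lie in the $(d-1)$-dimensional space of traceless symmetric matrices. For a nonzero $H$ in this space, $v^THv-u^THu$ is an analytic function on the connected manifold $SO(m)$. It is not identically zero, since $H$ has two distinct eigenvalues. Thus each $Y_e$ almost surely avoids any given proper subspace, and any $d-1$ of the $Y_e$ are almost surely linearly independent.

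Consequently $\sum_ew_eY_e=0$ with all $w_e\ne0$. Interchanging $u_e$ and $v_e$ changes the sign of $Y_e$, so we may arrange that all $w_e>0$. For $0<\theta<\pi/2$, consider the unit norm frame
\[
\Phi_\theta=\bigl\{\cos(\theta/2)\,v_e\pm\sin(\theta/2)\,u_e:\ 1\le e\le d\bigr\}.
\]
Its partners, multiplied by $\sqrt{w_e}$, form a certificate of level $\cos\theta$. Hence
\begin{equation}\label{rigid}
\mu^*(\Phi_\theta)\ge\cos\theta\qquad(0<\theta<\pi/2).
\end{equation}

Let $\cos\theta_0=\mu_0$. We need all inner products between non-partners in $\Phi_{\theta_0}$ to have absolute value less than $\mu_0$. Almost surely the lines spanned by the $v_e$ are distinct. For such a realization the requirement holds whenever $\theta_0$ is small enough.

Suppose instead that $\mu_0\ge4\sqrt{\ln m/m}$. Before the interchanges, each index has four possible frame vectors, each uniform on the sphere. Independent uniform unit vectors $z,z'$ satisfy $\Pr(|z^Tz'|\ge\mu_0)\le2e^{-m\mu_0^2/2}$ \cite{Ball}. So the requirement fails with probability at most $32\binom d2m^{-8}\le9m^{-4}<1$.

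Fix a realization meeting the requirement, and delete any one vector of $\Phi_{\theta_0}$. There remain $d-1$ indices with both partners. By linear independence, some symmetric $H$ has $\Tr(HY_e)=-1$ for all these indices. In the inner product $I+\xi H$, the cosine between the partners of index $e$ has derivative
\[
\tfrac12\sin^2\theta_0\,\Tr(HY_e)<0\qquad\text{at }\xi=0 .
\]
For small $\xi>0$, the remaining family therefore has coherence strictly below $\mu_0$.

There are finitely many deletions, so these strict inequalities persist for $\theta$ slightly smaller than $\theta_0$. Every proper subfamily of $\Phi_\theta$ then has $\mu^*<\mu_0$, while $\mu^*(\Phi_\theta)>\mu_0$ by \eqref{rigid}. Thus $h_m(\mu_0,\mu_0)\ge2d$.

(b) If $t\ge4m>(\sqrt m+\sqrt{m-1})^2$, then $(m-1)(t+1)^2/(t-1)^2\le m$. The upper bound follows from \eqref{upper}, because $\delta\le1$.

For the lower bound, let $e_1,\dots,e_m$ be the standard basis, put $e_{m+1}=e_1$, and take
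\[
\Phi=\{e_i,\ e_i-\omega e_{i+1}:\ 1\le i\le m\},\qquad 0<\omega<1 .
\]
Given $X\succ0$, choose $i$ maximizing $\|e_i\|_X$. The sine of the angle between $e_i$ and $e_i-\omega e_{i+1}$ is at most $\omega\|e_{i+1}\|_X/\|e_i\|_X\le\omega$. So $\mu^*(\Phi)\ge\sqrt{1-\omega^2}$.

Now delete one vector. By cyclic symmetry we may assume that it has index $m$. Let $z\in\{e_m,e_m-\omega e_1\}$ be the remaining vector of that index. Choose a basis of unit vectors $f_1,\dots,f_m$ with mutual inner products $1/2$, and define an invertible $G$ by
\[
Ge_i=\omega^{-i}f_i\quad(i<m),\qquad Gz=\omega^{-m}f_m .
\]
After rescaling, the images of the remaining vectors are $f_1,\dots,f_m$ and $f_i-f_{i+1}$ for $i<m$, except that the last difference may carry the extra term $-\omega^mf_1$. Without that term, these are unit vectors with mutual inner products in $\{0,\pm1/2\}$. Hence every proper subfamily has $\mu^*\le1/2+O(\omega^m)$. Taking $\omega$ small proves $h_m(\mu_0,\mu_1)\ge2m$.
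\end{proof}

\section{Numerical Observations}
Table~\ref{tab} evaluates the bounds of Theorem~\ref{main} for $\mu_0=1/2$, that is, for a local minimum angle of $60^\circ$. The entries come from the formulas, and no simulation is involved. The last column is the bound $2(t+1)^2/(t-1)^2$ obtained by applying \cite{BDM} to \eqref{iso}. At a loss of one percent, our two bounds differ by about half a percent.

\begin{table}[h]
\caption{Bounds on $h_m(1/2,\mu_1)/m$ as $m\to\infty$.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$t$&$\mu_1$&Lower bound \eqref{lower}&Upper bound \eqref{upper}&Dual-set bound\\\hline
1.01&0.5074&40402&40604&80802\\\hline
1.1&0.5680&442&464&882\\\hline
1.25&0.6484&82&92&162\\\hline
1.5&0.7419&26&32&50\\\hline
2&0.8462&10&14&18\\\hline
5&0.9737&3.25&4.5&4.5\\\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
The best minimum angle in an equivalence class of frames is governed by subfamilies whose size does not depend on the number of frame vectors. In the worst case, $m(m+1)$ vectors are needed for the exact value and $2m$ for a bounded loss. In high dimensions, $(4+O(\varepsilon))m/\varepsilon^2$ are needed for a loss of $1+\varepsilon$.

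For a fixed intermediate loss we have not determined the limit of $h_m/m$. Our bounds differ by the factor $1+2\delta t/(t^2+1)$, which is less than $2$ and tends to $1$ both as $t\downarrow1$ and as $t\to\infty$. If $\rho$ denotes the right side of \eqref{lower}, then
\[
\frac{\mu_1-\mu_0}{1-\mu_0\mu_1}=\frac{2\sqrt{\rho-1}}{\rho},
\]
which is the normalized Ramanujan bound for degree $\rho$. Whether $h_m/m$ converges to $\rho$ for every $t>1$ is left open.

\end{document}
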